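\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{A\hspace{-3pt}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\KL}{KL}

\title{A Lower Bound for Discretized Tree-Based Diffusion Schr\"odinger Bridge\\
with Applications to Gaussian Barycenters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tree-based Diffusion Schr\"odinger Bridge (TreeDSB) addresses entropic multi-marginal transport by repeatedly reversing diffusions along the edges of a tree. Its convergence theory concerns exact reversals. We study the scheme that is implemented, with $N$ Euler--Maruyama steps per edge and the mean-matching loss, when every loss is minimized exactly. Take any tree, any regularization $\eps$, uniform steps with $N$ large, and any marginals with positive densities, finite entropies and finite second moments. We prove that any $L$ consecutive round trips along an edge contain an iterate with drift error at least $c\min(1,L/N)$, as long as the drifts stay bounded in a weighted $C^6$ norm. We then consider Gaussian marginals on a star, with covariances near the identity, small $\eps$ and comparable step sizes. There the lower bound is attained for $L\geq\log N$, and we determine where the iterates go. They first approach the correct barycenter, then leave it and settle within $O(\eps+1/N)$ of a Gaussian whose \emph{precision} matrix is the \emph{unweighted} Bures--Wasserstein barycenter of the input \emph{precision} matrices.
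\end{abstract}

\section{Introduction}

Schr\"odinger bridges give a dynamic description of entropic Optimal Transport (OT), and thereby open it to the tools of diffusion modeling. Diffusion Schr\"odinger Bridge (DSB) \citep{dsb} carries out Iterative Proportional Fitting (IPF) by learning the time reversal of one diffusion after another. \citet{treedsb} extended this method to quadratic costs indexed by a tree. Their algorithm, TreeDSB, computes regularized Wasserstein barycenters when the tree is a star. They proved that its idealized iterates are those of multi-marginal IPF (mIPF), and gave conditions under which mIPF converges.

The implemented algorithm replaces each diffusion by a chain with $N$ steps, and each reversal by a regression. The reference measure enters only through the initialization and the noise level, so errors can accumulate. This \emph{forgetting} has been observed repeatedly \citep{cat,dsbm,peluchetti}. \citet{treedsb} list it as a limitation and connect it with the repeated training of networks. One may thus hope that their convergence theorem extends to the discrete scheme under perfect training, up to a bias that vanishes as $N\to\infty$.

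\paragraph{Motivations and contributions.}
We show that there is no such extension, and we determine for how long the discrete scheme can be trusted. Throughout, the regressions are solved exactly and there is no sampling error.

Our first result is a lower bound (Theorem~\ref{thm:lower}). It holds for uniform steps, on every edge of every tree, whenever the solution has Schr\"odinger potentials and a finite second moment. For large $N$, during any $L$ consecutive round trips along the edge, either the drifts leave a given bounded set of smooth fields or their error reaches $c\min(1,L/N)$. For Gaussian marginals, a version without the regularity condition holds. The proof computes the leading defect of a round trip in closed form, and then shows that no bridge in this class makes it vanish. The result covers DSB as well.

We then study Gaussian marginals on a star, with arbitrary means, covariances close to the identity, small regularization $\eps$ and comparable step sizes. After $k$ cycles, the error on the barycenter is $O(e^{-ck\eps}+(1+k\eps)/N)$ (Theorem~\ref{thm:short}). The same estimate for the drifts shows that the order of the lower bound is optimal. For $k\gg N/\eps$, the output lies within $O(\eps+1/N)$ of an explicit Gaussian that does not depend on the weights of the problem (Theorem~\ref{thm:long}). In dimension one, its standard deviation is the unweighted harmonic mean of those of the inputs. The Wasserstein barycenter has their weighted arithmetic mean instead.

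\paragraph{Notation.}
We write $\mathrm N(\theta,\Sigma)$ for a Gaussian law on $\R^d$, $\Gamma_t$ for the density of $\mathrm N(0,tI)$, and $W_2$ for the quadratic Wasserstein distance. A measure and its density share the same symbol, and $F_\#\mu$ is the image of $\mu$ under $F$. For a vector field $f$, let
\[
Q(f)=\tfrac12\dv f+\tfrac12|f|^2 .
\]
For $M>0$, $\mathcal R_M$ is the set of $C^6$ vector fields with $|\nabla^l f(x)|\leq M(1+|x|)$ for all $x$ and $0\leq l\leq6$. The positive constants $c,C$ may change from line to line.

\section{Background and setting}\label{sec:setting}

\paragraph{Schr\"odinger bridges on trees.}
Consider a finite tree with $K\geq2$ leaves, a probability measure $\mu_i$ on $\R^d$ at each leaf, and a weight $w_e>0$ on each edge. Given $\eps>0$, the edge $e$ has horizon $T_e=\eps/(2w_e)$. Root the tree at a leaf $i_0$. Under the reference measure $\pi^0$, the root has law $\mu_{i_0}$ and the edges carry independent increments with densities $\Gamma_{T_e}$. The problem of \citet{treedsb}, whose discrete version is due to \citet{haasler}, is
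\begin{equation}\label{eq:treesb}\tag{TreeSB}
\pi^\star=\operatorname{argmin}\{\KL(\pi\,|\,\pi^0):\ \pi_i=\mu_i\text{ for every leaf }i\}.
\end{equation}
Fix an edge, with horizon $T$. We use the following assumption.

\begin{assumption}\label{ass:sb}
The solution $\pi^\star$ exists. Its marginal on the edge has a finite second moment and equals $\alpha(\dd x)\Gamma_T(x-y)\beta(\dd y)$ for some $\sigma$-finite measures $\alpha,\beta$.
\end{assumption}

This holds if the $\mu_i$ have positive densities, finite entropies and finite second moments. In that case $\pi^\star$ exists and $\dd\pi^\star/\dd\pi^0$ is a product of functions of the single leaves \citep[Proposition~3 and Appendix~D.2]{treedsb}. Integrating out the subtrees on both sides of the edge gives the stated form. Given the leaves, the other vertices are Gaussian with affine mean and constant covariance, which gives the moment condition.

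\paragraph{Exact drifts.}
Under A\ref{ass:sb}, for $0<t<T$, set
\[
\phi_t=\log(\Gamma_{T-t}*\beta),\qquad \psi_t=\log(\Gamma_t*\alpha),\qquad \ell_t=\phi_t+\psi_t,\qquad r_t=e^{\ell_t}.
\]
Joining the endpoints of the edge by Brownian bridges gives a diffusion with marginals $r_t$, forward drift $f^\star=\nabla\phi$ and backward drift $b^\star=\nabla\psi$ \citep{leonard}. Its current velocity is $v=(f^\star-b^\star)/2$. Since $r_t$ is a density, both convolutions are finite almost everywhere for each $t$. Comparing Gaussian kernels at different times shows that they are finite everywhere, smooth in $(t,x)$ and analytic in $x$. The heat equation gives
\begin{equation}\label{eq:hjb}
\partial_t\phi=-Q(f^\star),\qquad \partial_t\psi=Q(b^\star).
\end{equation}

\paragraph{Gaussian barycenters.}
For positive definite matrices $\Sigma_j$ and positive weights $w_j$ with sum one, the equation
\begin{equation}\label{eq:bar}
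\textstyle S=\sum_j w_j(S^{1/2}\Sigma_jS^{1/2})^{1/2}
\end{equation}
has a unique positive definite solution, the Bures--Wasserstein barycenter $\mathrm{Bar}_w(\Sigma_j)$. The Wasserstein barycenter of the laws $\mathrm N(\theta_j,\Sigma_j)$ is $\nu^{\mathrm W}=\mathrm N(\sum_jw_j\theta_j,\mathrm{Bar}_w(\Sigma_j))$ \citep{agueh,alvarez}.

\section{Discretized TreeDSB}\label{sec:scheme}

We follow Algorithm~1 and Appendices~F and~G.1 of \citet{treedsb}.

\paragraph{Crossing an edge.}
Every edge is divided into the same number $N$ of steps. On a given edge, call their lengths $\gamma_1,\dots,\gamma_N$ and let $t_m=\gamma_1+\dots+\gamma_m$, so that $t_N=T$. The edge carries forward drifts $(f_m)_{m=1}^N$ and backward drifts $(b_m)_{m=1}^N$, all initially zero. They define the chains
\[
X_m=X_{m-1}+\gamma_mf_m(X_{m-1})+\sqrt{\gamma_m}Z_m,\qquad
Y_{m-1}=Y_m+\gamma_mb_m(Y_m)+\sqrt{\gamma_m}Z'_m,
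\]
with independent standard Gaussian noises. Let $p_m$ and $q_m$ be the laws of $X_m$ and $Y_m$. A forward crossing runs the first chain. With $F_m(x)=x+\gamma_mf_m(x)$, it then replaces the map $x+\gamma_mb_m(x)$ by the minimizer of the mean-matching loss
\[
B\mapsto\mathbb E\,|B(X_m)-X_m-F_m(X_{m-1})+F_m(X_m)|^2 .
\]
The minimizer is a conditional expectation. Differentiating $p_m(x)=\mathbb E\,\Gamma_{\gamma_m}(x-F_m(X_{m-1}))$ gives $\mathbb E[F_m(X_{m-1})\,|\,X_m=x]=x+\gamma_m\nabla\log p_m(x)$. A backward crossing is symmetric. As in \citet{dsb}, the two updates are therefore exactly
\begin{equation}\label{eq:mm}\tag{MM}
b_m\leftarrow-f_m+\nabla\log p_m,\qquad\qquad f_m\leftarrow-b_m+\nabla\log q_{m-1}.
\end{equation}
We take \eqref{eq:mm} as the definition of perfect training.

\paragraph{Definition of the iterates.}
The algorithm visits leaves $i_0,i_1,i_2,\dots$, with $i_{n+1}\neq i_n$. An iteration starts from $\mu_{i_n}$ and crosses the edges of the path from $i_n$ to $i_{n+1}$. The terminal law of each crossing is the initial law of the next. Each block $(i_{kK+1},\dots,i_{kK+K})$ is a permutation of the leaves, and the corresponding $K$ iterations form a \emph{cycle}. The permutation may change arbitrarily between cycles.

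A walk on a tree crosses a given edge in alternating directions. Each edge thus produces a sequence $f^0,b^0,f^1,b^1,\dots$, in which every term is obtained from the previous one by \eqref{eq:mm}. We call the passage from $f^n$ to $f^{n+1}$ a \emph{round trip}.

\paragraph{A formal computation on a star.}
The following heuristic is not used in the proofs. Orient the edges towards the center, freeze all variances at one, and pretend that step $m$ of edge $j$ is a translation by $h_{j,m}$. The chain started at leaf $j$, with mean $\theta_j$, reaches the center with mean $x_j=\theta_j+\sum_lh_{j,l}$. In cyclic order, \eqref{eq:mm} becomes
\[
\textstyle h_{j,m}\leftarrow h_{j,m}+\gamma_{j,m}\big\{x_{j-1}-\sum_{l\geq m}h_{j,l}-\theta_j-\sum_{l\leq m}h_{j,l}\big\}
=h_{j,m}+\gamma_{j,m}\{x_{j-1}-x_j-h_{j,m}\}.
\]
The last term appears because step $m$ is counted twice. It is small, but it determines the fixed point, where $h_{j,m}=x_{j-1}-x_j$. Summing over $j$ and $m$ gives $\sum_jx_j=\sum_j\theta_j$. The weights, which enter only through the step sizes, have disappeared.

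\section{A lower bound on every tree}\label{sec:lower}

Fix an edge with uniform steps $\gamma=T/N$. By \eqref{eq:hjb}, the exact drift solves $\partial_tf+\nabla Q(f)=0$. The left-hand side is the reciprocal characteristic of the diffusion \citep{clark}, which exact IPF preserves. We will see that, near the solution, a discrete round trip changes it by $-\gamma\nabla\mathcal D+o(\gamma)$ in a weak sense, where
\begin{equation}\label{eq:D}
\mathcal D_t=r_t^{-1}\dv\big(r_t\nabla|v_t|^2\big).
\end{equation}
The errors of the two crossings would cancel at this order if $\mathcal D_t$ were constant in space. This never happens on an interval of times.

\begin{proposition}\label{prop:defect}
Assume \textup{A\ref{ass:sb}}. Then $\nabla\mathcal D$ does not vanish identically on any nonempty open subset of $(0,T)\times\R^d$.
\end{proposition}

Let $\mathsf I\subset(0,T)$ be a compact interval and $\mathsf B\subset\R^d$ a closed ball, both with nonempty interior. We measure the error by
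\[
\mathcal E_{n,m}^2=\int_{\mathsf B}\big\{|f^n_m-f^\star_{t_m}|^2+|b^n_m-b^\star_{t_m}|^2\big\}\dd x,
\qquad \mathcal E_n^2=\gamma\sum_{t_m\in\mathsf I}\mathcal E_{n,m}^2 .
\]

\begin{theorem}\label{thm:lower}
Assume \textup{A\ref{ass:sb}} and uniform steps. For every $M>0$, there exist $c>0$ and $N_0$, depending only on the bridge, $\mathsf I$, $\mathsf B$ and $M$, with the following property. Let $N\geq N_0$, $n_0\geq0$ and $L\geq1$. If $f^n_m,b^n_m\in\mathcal R_M$ whenever $n_0\leq n\leq n_0+L$ and $t_m\in\mathsf I$, then
\[
\max_{n_0\leq n\leq n_0+L}\mathcal E_n\geq c\min(1,L/N).
\]
\end{theorem}

The proof uses only \eqref{eq:mm}. The bound thus holds for all initial drifts, including the exact ones, and whatever laws are fed to the two ends of the edge. In particular, fixed points of the scheme with drifts in $\mathcal R_M$ cannot converge to the bridge as $N\to\infty$.

\begin{corollary}\label{cor:gauss}
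Let the $\mu_i$ be arbitrary nondegenerate Gaussian laws on the leaves of any tree, let $\eps>0$, and use uniform steps. There is $c>0$ such that, for all large $N$ and all $n_0\geq0$, $L\geq1$,
\[
\max_{n_0\leq n\leq n_0+L}\ \max_{t_m\in\mathsf I}\ \mathcal E_{n,m}\geq c\min(1,L/N).
\]
\end{corollary}

\section{Application to Wasserstein barycenters}\label{sec:bary}

Consider a star with center $0$ and leaves $1,\dots,K$. The weights $w_j$ sum to one, and $T_j=\eps/(2w_j)$. The marginal $\pi_0^\star$ is the regularized barycenter of \citet[Proposition~7]{treedsb}. Orient the edges towards the center. The output $\nu_j^k$ is the law obtained after $k$ cycles by running the forward chain of edge $j$ from $\mu_j$. We use the following assumption, with parameters $\Lambda\geq1$ and $\eta>0$.

\begin{assumption}\label{ass:gauss}
For all $j,m$, we have $\mu_j=\mathrm N(\theta_j,\Sigma_j)$ with $\|\Sigma_j-I\|\leq\eta$, and $\Lambda^{-1}\leq N\gamma_{j,m}/\eps\leq\Lambda$. Moreover, $\eps\leq\eta$ and $N\geq1/\eta$.
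\end{assumption}

Any positive weights are allowed, for a suitable $\Lambda$. The means are arbitrary, and we set $\Theta=1+\max_j|\theta_j|$. The scheme first behaves as intended.

\begin{theorem}\label{thm:short}
There exist $\eta,c,C>0$, depending only on $d,K,\Lambda$, such that under \textup{A\ref{ass:gauss}}, for all $j$ and $k\geq1$,
\[
W_2(\nu_j^k,\pi_0^\star)\leq C\Theta\Big(e^{-ck\eps}+\frac{1+k\eps}{N}\Big),
\qquad W_2(\pi^\star_0,\nu^{\mathrm W})\leq C\Theta\eps .
\]
\end{theorem}

To describe the long run, let $P$ be the Bures--Wasserstein barycenter of $\Sigma_1^{-1},\dots,\Sigma_K^{-1}$ with \emph{equal} weights. Set
\[
A_j=P^{-1/2}(P^{1/2}\Sigma_j^{-1}P^{1/2})^{1/2}P^{-1/2},\qquad
\theta^\circ=\frac1K\sum_jA_j\theta_j,\qquad \nu^\circ=\mathrm N(\theta^\circ,P^{-1}).
\]
Then $A_j\Sigma_jA_j=P^{-1}$, and $K^{-1}\sum_jA_j=I$ by \eqref{eq:bar}. Hence $\mathsf A_j(x)=\theta^\circ+A_j(x-\theta_j)$ is the optimal map from $\mu_j$ to $\nu^\circ$, and
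\begin{equation}\label{eq:reverse}
\textstyle K^{-1}\sum_j\mathsf A_j(x)=x .
\end{equation}
For the Wasserstein barycenter, it is the weighted average of the maps in the opposite direction that equals the identity.

\begin{theorem}\label{thm:long}
There exist $\eta,c,C>0$, depending only on $d,K,\Lambda$, such that under \textup{A\ref{ass:gauss}}, for all $j$ and $k\geq1$,
\[
W_2(\nu_j^k,\nu^\circ)\leq C\Theta\Big(e^{-ck\eps/N}+\eps+\frac1N\Big).
\]
\end{theorem}

Both theorems hold for every choice of the permutations. Together with Theorem~\ref{thm:lower}, they locate the transition at a number of cycles of order $N$.

\begin{corollary}\label{cor:threshold}
Fix the marginals, the weights, $\eps$ and $\Lambda$. Assume \textup{A\ref{ass:gauss}} with $\eta$ small enough for both theorems, and let $N\to\infty$.
\begin{enumerate}
\item[(a)] If $k_N\to\infty$ and $k_N/N\to0$, then $W_2(\nu_j^{k_N},\pi^\star_0)\to0$.
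\item[(b)] If $k_N/N\to\infty$, then $\liminf W_2(\nu_j^{k_N},\pi^\star_0)\geq W_2(\nu^\circ,\nu^{\mathrm W})-C\Theta\eps$.
\item[(c)] Use uniform steps and let $k_0=\lceil\log N/(c\eps)\rceil$. On each edge, uniformly in $L\geq\log N$, the error $\max_{k_0\leq k\leq k_0+L}\mathcal E_k$ lies between two positive multiples of $\min(1,L/N)$.
\end{enumerate}
\end{corollary}

\section{Related work}

\paragraph{Exact and approximate IPF.}
The convergence results of \citet{ruschendorf}, \citet{carlier}, \citet{conforti} and \citet{treedsb} concern exact projections. \citet{chen} allow each projection to fit a perturbed marginal. Their iterates are still products of the reference measure and of potentials. The error studied here changes the reference itself.

\paragraph{Forgetting.}
\citet{cat} pointed out that iterative reversal schemes lose track of the reference process. This is one motivation for Iterative Markovian Fitting \citep{dsbm,peluchetti}, which uses the reference bridges at every iteration; see also \citet{ipmf} and \citet{imf}. \citet{howard} extended that method to trees and report better barycenters than those of TreeDSB. The observation that errors accumulate is due to this line of work. We are not aware of an earlier lower bound under perfect training, of the formula \eqref{eq:D}, or of an identification of the long-run output.

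\paragraph{Techniques.}
Our one-step expansion is the classical weak expansion of the Euler scheme \citep{talay}. Following the slow variation of an invariant of the exact dynamics is a standard idea in numerical integration \citep{hairer}. The Gaussian analysis uses a separation into fast and slow variables, with estimates that must be uniform in $N$.

\section{Examples}

The examples below are consequences of Section~\ref{sec:bary}, under A\ref{ass:gauss}.

\paragraph{Equal covariances.}
If all $\Sigma_j=I$, then $\nu^{\mathrm W}=\mathrm N(\sum_jw_j\theta_j,I)$ and $\nu^\circ=\mathrm N(K^{-1}\sum_j\theta_j,I)$. This confirms the formal computation of Section~\ref{sec:scheme}.

\paragraph{Equal weights.}
Strict concavity of $\log\det$ gives $\sum_j\log\det A_j\leq0$, with equality only if the $\Sigma_j$ coincide. The same argument applies to the maps from $\nu^{\mathrm W}$ to the $\mu_j$. Unless the $\Sigma_j$ coincide, we obtain
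\[
\textstyle\det P^{-1}<\prod_j(\det\Sigma_j)^{1/K}<\det\mathrm{Bar}_w(\Sigma_j).
\]
Thus $\nu^\circ$ is too concentrated, and the bound in Corollary~\ref{cor:threshold}(b) is positive for small $\eps$.

\paragraph{Dimension one.}
For $\mu_j=\mathrm N(\theta_j,\sigma_j^2)$, the two laws are as follows.
\begin{center}
\begin{tabular}{lcc}
 & Mean & Standard deviation\\ \hline
Wasserstein barycenter $\nu^{\mathrm W}$ & $\sum_jw_j\theta_j$ & $\sum_jw_j\sigma_j$\\
Long-run law $\nu^\circ$ & $\sum_j\sigma_j^{-1}\theta_j\big/\sum_j\sigma_j^{-1}$ & $K\big/\sum_j\sigma_j^{-1}$
\end{tabular}
\end{center}
Take $K=2$, equal weights and uniform steps. The algorithm is then DSB with $2N$ steps, observed at its midpoint. Let $\mu_1=\mathrm N(-R,1)$ and $\mu_2=\mathrm N(R,\sigma^2)$, with $1<\sigma^2\leq1+\eta$. The two means in the table are $0$ and $-R(\sigma-1)/(\sigma+1)$, and no variance depends on $R$. Fix $\eps$ small in terms of $\sigma$, and then take $R$ large. For all large $N$, the total variation distance between $\nu_j^k$ and $\pi_0^\star$ is eventually as close to one as we wish.

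\paragraph{Limitations.}
For non-Gaussian marginals we do not prove that the drifts stay regular, so Theorem~\ref{thm:lower} leaves two possible modes of failure. Theorem~\ref{thm:long} confines the iterates to a small neighborhood of $\nu^\circ$ and does not assert that they converge. The constant $\eta$ is not explicit. We therefore make no claim about the particular numerical values reported by \citet{treedsb}.

\section{Discussion}

The convergence of exact TreeDSB does not pass to its discretization uniformly in the number of cycles, even with perfect training. In the Gaussian setting of A\ref{ass:gauss}, stopping after a suitable multiple of $\eps^{-1}\log N$ cycles gives an error $O(\log N/N)$. Running for much longer than $N/\eps$ cycles solves a different averaging problem. It would be of interest to identify the long-run behavior for distant covariances and for non-Gaussian marginals, and to compute the defect of other losses, such as those of \citet{vargas} and \citet{tang}.

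\appendix
\section*{Appendix organization}
Appendix~\ref{app:lower} computes the defect, shows that it does not vanish, and proves the lower bound. Appendix~\ref{app:gauss} treats Gaussian stars. There Theorem~\ref{thm:long} comes first, because its proof supplies the bounds needed for Theorem~\ref{thm:short}.

\section{Proofs of Section~\ref{sec:lower}}\label{app:lower}

We will use two consequences of \eqref{eq:hjb}:
\begin{equation}\label{eq:madelung}
\partial_t\ell=-\dv v-v\cdot\nabla\ell,\qquad
-\partial_tv=\nabla\big(\tfrac14\Delta\ell+\tfrac18|\nabla\ell|^2+\tfrac12|v|^2\big).
\end{equation}

\subsection{Expansion of one step}

\begin{lemma}\label{lem:step}
There is a universal polynomial $\mathcal M(f,s)$ in the derivatives of order at most $3$ of two vector fields, with the following properties.
\begin{enumerate}
\item[(a)] Let $p$ be a positive density, and suppose that $f$ and $s=\nabla\log p$ belong to $\mathcal R_M$. Let $p^+$ be the density of $X+\gamma f(X)+\sqrt\gamma Z$, where $X\sim p$ and $Z\sim\mathrm N(0,I)$ are independent. For small $\gamma$, uniformly on $\mathsf B$,
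\[
\log p^+-\log p=\gamma\{Q(\nabla\log p^+-f)-Q(f)\}+\gamma^2\mathcal M(f,s)+O(\gamma^3).
\]
The constants depend only on $d$, $M$ and $\mathsf B$.
\item[(b)] Under \textup{A\ref{ass:sb}}, $\ \partial_t^2\ell+\mathcal M(f^\star,\nabla\ell)+\mathcal M(b^\star,\nabla\ell)=\mathcal D$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) With $\sigma=\sqrt\gamma$, a change of variables gives
\[
\frac{p^+(y)}{p(y)}=\mathbb E\exp\Big\{\log\frac{p(y+\sigma Z)}{p(y)}-\sigma Z\cdot f(y+\sigma Z)-\frac{\sigma^2}2|f(y+\sigma Z)|^2\Big\}.
\]
For $y$ near $\mathsf B$ and $|\sigma|$ small, the exponent is at most $C+|Z|^2/4$. Its derivatives in $(\sigma,y)$ up to order $6$ are bounded by a polynomial in $|Z|$. The right-hand side is therefore bounded in $C^6$. It is even in $\sigma$ and equals one at $\sigma=0$. Taylor's formula yields
\begin{equation}\label{eq:taylor}
\log\frac{p^+}p=\gamma\mathcal L+\gamma^2\mathcal M_0+O(\gamma^3)\ \text{ in }C^0(\mathsf B),\qquad
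\log\frac{p^+}p=\gamma\mathcal L+O(\gamma^2)\ \text{ in }C^2(\mathsf B),
\end{equation}
where $\mathcal L$ and $\mathcal M_0$ are universal polynomials in the derivatives of $f,s$ of order at most $3$.

To identify them, take $\chi\in C_c^\infty$ and expand $\mathbb E\chi(X+\gamma f(X)+\sqrt\gamma Z)$. Since $f$ has linear growth, the values of $X$ outside a large ball contribute $o(\gamma^2)$. We get $\int\chi p^+=\int(\chi+\gamma\mathcal A_1\chi+\gamma^2\mathcal A_2\chi)p+o(\gamma^2)$, with
\[
\mathcal A_1\chi=f\cdot\nabla\chi+\tfrac12\Delta\chi,\qquad
\mathcal A_2\chi=\tfrac12f^\top(\nabla^2\chi)f+\tfrac12f\cdot\nabla\Delta\chi+\tfrac18\Delta^2\chi .
\]
In terms of formal adjoints, this means
\begin{equation}\label{eq:coeff}
\mathcal L=\mathcal A_1^*p/p=Q(s-f)-Q(f),\qquad \mathcal M_0=\mathcal A_2^*p/p-\tfrac12\mathcal L^2 .
\end{equation}
These are identities between local expressions, so they hold for all smooth $f$ and $p>0$. The second expansion in \eqref{eq:taylor} gives
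\[
Q(\nabla\log p^+-f)=Q(s-f)+\gamma\big(\tfrac12\Delta+(s-f)\cdot\nabla\big)\mathcal L+O(\gamma^2).
\]
Hence (a) holds with $\mathcal M=\mathcal M_0-(\frac12\Delta+(s-f)\cdot\nabla)\mathcal L$.

(b) Take $f=f^\star_t$ and $p=r_t$, so that $\mathcal L=\partial_t\ell$. Expanding the square gives
\[
\mathcal A_1^2\chi=2\mathcal A_2\chi+\big((f\cdot\nabla)f+\tfrac12\Delta f\big)\cdot\nabla\chi+\nabla^2\phi:\nabla^2\chi .
\]
By \eqref{eq:hjb}, $(f\cdot\nabla)f+\frac12\Delta f=-\partial_tf$. Therefore
\[
\frac{\dd^2}{\dd t^2}\int\chi r=\int(\mathcal A_1^2\chi+\partial_tf\cdot\nabla\chi)r=\int(2\mathcal A_2\chi+\nabla^2\phi:\nabla^2\chi)r .
\]
Thus $2\mathcal A_2^*r=\partial_t^2r-\dv\dv(r\nabla^2\phi)$. Inserting this in \eqref{eq:coeff} gives the first line below, and reversing time gives the second:
\begin{align*}
\mathcal M(f^\star,\nabla\ell)&=\tfrac12\partial_t^2\ell-\tfrac1{2r}\dv\dv(r\nabla^2\phi)-(\tfrac12\Delta+b^\star\cdot\nabla)\partial_t\ell,\\
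\mathcal M(b^\star,\nabla\ell)&=\tfrac12\partial_t^2\ell-\tfrac1{2r}\dv\dv(r\nabla^2\psi)+(\tfrac12\Delta+f^\star\cdot\nabla)\partial_t\ell .
\end{align*}
The sum in (b) is therefore $2(\partial_t^2\ell+v\cdot\nabla\partial_t\ell)-\frac1{2r}\dv\dv(r\nabla^2\ell)$. Differentiating the first equation in \eqref{eq:madelung} gives $\partial_t^2\ell+v\cdot\nabla\partial_t\ell=-r^{-1}\dv(r\partial_tv)$. Also, $\dv(r\nabla^2\ell)=r\nabla(\Delta\ell+\frac12|\nabla\ell|^2)$. The sum thus equals
\[
r^{-1}\dv\Big(r\big\{-2\partial_tv-\nabla(\tfrac12\Delta\ell+\tfrac14|\nabla\ell|^2)\big\}\Big),
\]
which is $\mathcal D$ by the second equation in \eqref{eq:madelung}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:defect}}

Suppose the contrary. By analyticity in $x$, the function $\mathcal D_t$ is constant on $\R^d$ for every $t$ in some open interval. Fix such a time.

\paragraph{Step 1: the drifts have linear growth.}
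The functions $\phi_t+|x|^2/(2(T-t))$ and $\psi_t+|x|^2/(2t)$ are logarithms of Laplace transforms. They are convex, and so they have affine lower bounds. The density $r_t$ is a mixture of Gaussians with covariance $t(T-t)I/T$, hence bounded. The sum of the two convex functions is then at most $C(1+|x|^2)$, so each is $O(1+|x|^2)$. By convexity, their gradients are $O(1+|x|)$. The same holds for $v$ and $\nabla\ell$. In particular, $g=|v|^2$ belongs to $L^1(r_t)$.

\paragraph{Step 2: $|v|$ is constant.}
Let $\mathsf Lu=r^{-1}\dv(r\nabla u)$. Choose $\chi\in C_c^\infty$ with $\chi\geq0$ and $\chi=1$ on the unit ball, and let $\chi_R=\chi(\cdot/R)$. By Step 1, $\mathsf L\chi_R$ is bounded uniformly in $R\geq1$. It vanishes for $|x|<R$. For every smooth $u\in L^1(r)$, it follows that
\[
\int\chi_R(\mathsf Lu)\,r=\int u\,(\mathsf L\chi_R)\,r\longrightarrow0 .
\]
Taking $u=g$ shows that the constant $\mathsf Lg=\mathcal D_t$ is zero. Next take $u=\sqrt{1+g^2}$, for which $\mathsf Lu=(1+g^2)^{-3/2}|\nabla g|^2\geq0$. We conclude that $\nabla g=0$.

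\paragraph{Step 3: $v$ is constant.}
Since $v$ is a gradient of constant norm, $(v\cdot\nabla)v=0$, and its integral curves exist for all real times. Along them, the symmetric matrix $S=\nabla v$ solves $\dot S=-S^2$. A nonzero eigenvalue would blow up in finite positive or negative time. Hence $\nabla v=0$.

\paragraph{Step 4: contradiction.}
Step 3 holds on an interval of times, so $\partial_tv$ is also constant in space. Let $u=\sqrt{r_t}$, so that $\Delta u/u=\frac12\Delta\ell+\frac14|\nabla\ell|^2$. By \eqref{eq:madelung}, $\Delta u=(a\cdot x+a_0)u$ for some $a\in\R^d$ and $a_0\in\R$. Since $(1+|x|)u\in L^2$, we have $u\in H^2$. Multiplying by $a\cdot\nabla u$ and integrating gives $0=-|a|^2/2$. Thus $u$ is a nonzero $L^2$ eigenfunction of the Laplacian. Its Fourier transform is then supported on a null set, which is impossible. \qed

\subsection{Proofs of Theorem~\ref{thm:lower} and Corollary~\ref{cor:gauss}}

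\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By Proposition~\ref{prop:defect}, there is a smooth vector field $\chi$, compactly supported in the interior of $\mathsf I\times\mathsf B$, such that $\zeta=\dv\chi$ satisfies $\iint\zeta\mathcal D\,\dd x\,\dd t=1$. Write $\chi_m,\zeta_m$ for the values at time $t_m$, and set
\[
\mathcal I(f)=\sum_m\int\chi_m\cdot\{f_{m+1}-f_m+\gamma\nabla Q(f_m)\}\,\dd x .
\]
For large $N$, only times in $\mathsf I$ contribute here and below. Summation and integration by parts give
\[
\mathcal I(f)=\sum_m\int\big\{(\chi_{m-1}-\chi_m)\cdot f_m+\tfrac\gamma2\nabla\zeta_m\cdot f_m-\tfrac\gamma2\zeta_m|f_m|^2\big\}\dd x .
\]
Since the drifts are bounded on $\mathsf B$, this implies
\begin{equation}\label{eq:lip}
|\mathcal I(f^{n_0+L})-\mathcal I(f^{n_0})|\leq C(\mathcal E_{n_0}+\mathcal E_{n_0+L}).
\end{equation}

Consider one round trip $(f,b,f^+)=(f^n,b^n,f^{n+1})$, with $n_0\leq n<n_0+L$. By \eqref{eq:mm}, the fields $\nabla\log p_m=f_m+b_m$ and $\nabla\log q_{m-1}=f_m^++b_m$ belong to $\mathcal R_{2M}$. Lemma~\ref{lem:step}(a) gives
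\begin{align*}
\log p_m-\log p_{m-1}&=\gamma\{Q(b_m)-Q(f_m)\}+\gamma^2\mathcal M_m+O(\gamma^3),\\
\log q_{m-1}-\log q_m&=\gamma\{Q(f_m^+)-Q(b_m)\}+\gamma^2\mathcal M'_m+O(\gamma^3),
\end{align*}
where $\mathcal M_m=\mathcal M(f_m,f_{m-1}+b_{m-1})$ and $\mathcal M_m'=\mathcal M(b_m,f^+_{m+1}+b_{m+1})$. Adding the two lines expresses $\gamma\{Q(f^+_m)-Q(f_m)\}$. We combine this with $f_m^+-f_m=\nabla\log(q_{m-1}/p_m)$. The terms $\log q$ cancel, and we obtain
\[
\mathcal I(f^+)-\mathcal I(f)=\sum_m\int\zeta_m\big\{\log p_{m+1}-2\log p_m+\log p_{m-1}+\gamma^2(\mathcal M_m+\mathcal M'_m)\big\}\dd x+O(\gamma^2).
\]
Moving the second difference onto $\chi$ yields
\begin{equation}\label{eq:increment}
\frac{\mathcal I(f^+)-\mathcal I(f)}\gamma=\gamma\sum_m\int\big\{-\partial_t^2\chi_{t_m}\cdot(f_m+b_m)+\zeta_m(\mathcal M_m+\mathcal M'_m)\big\}\dd x+O(\gamma).
\end{equation}

Replace the discrete drifts in this sum by the exact ones at the corresponding times. The result is a Riemann sum, which tends to $\iint\zeta\mathcal D=1$ by Lemma~\ref{lem:step}(b). All drifts are bounded in $C^6(\mathsf B)$. For each $\delta>0$, the interpolation inequality
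\[
\|u\|_{C^3(\mathsf B)}\leq\delta\|u\|_{C^6(\mathsf B)}+C_\delta\|u\|_{L^2(\mathsf B)}
\]
shows that the replacement costs at most $C\delta+CC_\delta(\mathcal E_n+\mathcal E_{n+1})$. Hence there are $c_0>0$ and $N_0$ such that \eqref{eq:increment} is at least $1/2$ whenever $N\geq N_0$ and $\mathcal E_n,\mathcal E_{n+1}\leq c_0$.

If some error in the window exceeds $c_0$, the theorem holds. Otherwise $\mathcal I(f^{n_0+L})-\mathcal I(f^{n_0})\geq LT/(2N)$, and we conclude by \eqref{eq:lip}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gauss}]
By induction, all laws are Gaussian and all drifts are affine. If the maximum in the statement exceeds one, there is nothing to prove. Otherwise the drifts concerned are bounded in $L^2(\mathsf B)$. Being affine, they lie in $\mathcal R_M$ for some $M$ independent of $N,n_0,L$. We apply Theorem~\ref{thm:lower} and use $\mathcal E_n\leq\sqrt T\max_{t_m\in\mathsf I}\mathcal E_{n,m}$.
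\end{proof}

\section{Proofs of Section~\ref{sec:bary}}\label{app:gauss}

In this appendix, constants depend only on $d,K,\Lambda$. We set
\[
\gamma=\eps/N,\qquad \tau_{j,m}=\gamma_{j,m}/\gamma\in[\Lambda^{-1},\Lambda].
\]
For an array $u=(u_{j,m})$, let $\|u\|=\max_{j,m}|u_{j,m}|$ and $\bar u_j=N^{-1}\sum_mu_{j,m}$. Thus $\bar\tau_j=1/(2w_j)$. When we vary $\eps$, we keep $\tau$ fixed and allow $\eps=0$.

\subsection{The recursion on Gaussian laws}

Let $\mathbb A$ be the Euclidean space of maps $x\mapsto Sx+u$ with $S$ symmetric, and let $\iota$ be the identity map. We represent $\mathrm N(\theta,\Sigma)$ by its negative score $x\mapsto\Sigma^{-1}(x-\theta)$. Let $s_j$ represent $\mu_j$. The product $h\bullet s=\nabla\langle h,s\rangle$ is bilinear and commutative on $\mathbb A$. The operator $Dh=h\bullet\iota$ sends $(S,u)$ to $(2S,u)$. We write $|h|_D^2$ for the inner product of $h$ and $Dh$ in $\mathbb A$.

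If $s$ represents the law of $X$, let $\Psi(s,h,t)$ represent that of $X+h(X)+\sqrt tZ$. This map is rational and smooth near $(\iota,0,0)$. Expanding the mean and covariance gives
\begin{equation}\label{eq:Psi}
\Psi(s,h,t)=s-h\bullet s-\tfrac t2\,s\bullet s+O(|h|^2+t^2).
\end{equation}

\paragraph{The state.}
We describe the forward drifts by $z_{j,m}=N\gamma_{j,m}f_{j,m}\in\mathbb A$. The marginals of the forward chain on edge $j$ are represented by
\begin{equation}\label{eq:p}
\mathsf p_0=s_j,\qquad \mathsf p_m=\Psi(\mathsf p_{m-1},z_{j,m}/N,\gamma_{j,m}).
\end{equation}
The output is represented by $y_j(z)=\mathsf p_N$. Consider an iteration from leaf $i$ to leaf $j$, where $j$ has already been visited. The backward drift of edge $j$ was computed from the current $z_j$ when the walk last left $j$. By \eqref{eq:mm}, the iteration changes only $z_j$, according to
\begin{equation}\label{eq:update}
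\begin{gathered}
\mathsf q_N=y,\qquad \mathsf q_{m-1}=\Psi(\mathsf q_m,-z_{j,m}/N-\gamma_{j,m}\mathsf p_m,\gamma_{j,m}),\\
z^+_{j,m}=z_{j,m}+\eps\tau_{j,m}(\mathsf p_m-\mathsf q_{m-1}),
\end{gathered}
\end{equation}
with $y=y_i(z)$. If $j$ has not been visited, both its drifts vanish, and \eqref{eq:update} holds with $\mathsf p_m$ replaced by zero. This occurs only during the first cycle. We write $z^k$ for the state after $k$ cycles.

\paragraph{Reduction to small means.}
The scaling $(S,u)\mapsto(S,\lambda u)$ commutes with $\Psi$ and $\bullet$. Multiplying all $\theta_j$ by $\lambda$ therefore multiplies the means of the outputs by $\lambda$ and preserves their covariances. The same is true of $\nu^\circ$, of $\nu^{\mathrm W}$, and of the exact solution constructed in Appendix~\ref{app:short}. For $\lambda\geq1$, their $W_2$ distances are multiplied by at most $\lambda$. Since $\eta$ will be a fixed constant, it suffices to treat the case $|\theta_j|\leq\eta$.

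Then $s_j=\iota+O(\eta)$. By induction over the first cycle, \eqref{eq:update} gives
\begin{equation}\label{eq:first}
\|z^1\|\leq C\eps,\qquad y_j(z^1)=\iota+O(\eta).
\end{equation}

\begin{lemma}\label{lem:edge}
On a neighborhood of $(s_j,z,\eps,y)=(\iota,0,0,\iota)$ whose size does not depend on $N$, the solution of \eqref{eq:p} and \eqref{eq:update} satisfies
\[
\mathsf p_m-\mathsf q_{m-1}=\Phi_{j,m}\,e+N^{-1}G_{j,m}+O(|e|^2),\qquad e=y_j(z)-y .
\]
Here $\Phi_{j,m}$ is a linear operator on $\mathbb A$. The quantities $y_j,\Phi_{j,m},G_{j,m}$ are functions of $(s_j,z,\eps)$ whose first two derivatives are bounded by $C$, for the norm $\|\cdot\|$ on $z$. At $(\iota,0,0)$,
\[
y_j=\iota,\quad\Phi_{j,m}=\mathrm{Id},\quad G_{j,m}=0,\quad \partial_zy_j[u]=-D\bar u_j,\quad\partial_zG_{j,m}[u]=-Du_{j,m}.
\]
\end{lemma}

\begin{proof}
Each step of the recursions for $\mathsf p$ and $\mathsf q$ adds $1/N$ times a smooth function. This function has bounded derivatives and vanishes when $z_{j,m}=0$ and $\eps=0$. Both sequences therefore stay near $\iota$. Differentiating the recursions and applying the discrete Gronwall lemma bounds their derivatives of each fixed order, uniformly in $m$ and $N$.

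Define $\Phi_{j,m}=\partial_y\mathsf q_{m-1}$ and $G_{j,m}=N(\mathsf p_m-\mathsf q_{m-1})$, both evaluated at $y=y_j(z)$. Taylor's formula gives the expansion. Among the bounds, only those on $G$ remain to be proved.

Take $y=y_j(z)$ and let $\rho_m=N(\mathsf p_m-\mathsf q_m)$, so that $\rho_N=0$. For a real variable $h$, put $\mathsf p'=\Psi(\mathsf p,ha,ht)$. By \eqref{eq:Psi}, the first-order effects of a step and of its reversal cancel:
\[
\mathsf p-\Psi(\mathsf p'-h\rho,\,-ha-ht\,\mathsf p',\,ht)=h\rho+h^2\,\Xi(\rho,\mathsf p,a,t,h).
\]
The function $\Xi$ is smooth and vanishes when $a=0$ and $t=0$. With $h=1/N$, we get
\[
\rho_{m-1}=\rho_m+N^{-1}\Xi(\rho_m,\mathsf p_{m-1},z_{j,m},\eps\tau_{j,m},1/N).
\]
The Gronwall argument thus applies to $\rho$. It gives the bounds on $G_{j,m}=N(\mathsf p_m-\mathsf p_{m-1})+\rho_{m-1}$. Finally, at $s_j=\iota$ and $\eps=0$, both $\mathsf p_m$ and $\mathsf q_m$ equal $\iota-N^{-1}\sum_{l\leq m}Dz_{j,l}$ to first order in $z$. This gives the stated derivatives.
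\end{proof}

\subsection{A stationary profile and its stability}

Let $s^\circ$ represent $\nu^\circ$.

\begin{lemma}\label{lem:profile}
There are a state $z^\circ$ with $\|z^\circ\|\leq C\eta$ and elements $e_j^\circ\in\mathbb A$ with $\sum_je_j^\circ=0$ such that the values at $z=z^\circ$, $\eps=0$ satisfy
\[
y_j^\circ=s^\circ,\qquad G^\circ_{j,m}=-\Phi^\circ_{j,m}e_j^\circ+O(1/N).
\]
\end{lemma}

\begin{proof}
If $aI\preceq\Sigma_j^{-1}\preceq a'I$ for all $j$, then \eqref{eq:bar} and the monotonicity of the square root give $\sqrt aP^{1/2}\preceq P\preceq\sqrt{a'}P^{1/2}$. Hence $P=I+O(\eta)$ and $\mathsf A_j=\iota+O(\eta)$. For $0\leq m\leq N+1$, let
\[
U_m=\mathsf A_j+\tfrac mN(\iota-\mathsf A_j).
\]
For $1\leq m\leq N$, set $z^\circ_{j,m}=(\nabla U_m)^{-1}(\mathsf A_j-\iota)$. All the linear parts are functions of $A_j$, so $z^\circ_{j,m}\in\mathbb A$. Moreover,
\[
\iota+z^\circ_{j,m}/N=U_m^{-1}\circ U_{m-1},\qquad \iota-z^\circ_{j,m}/N=U_m^{-1}\circ U_{m+1}.
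\]
Let $\mathsf r_m$ represent $(U_m^{-1})_\#\nu^\circ$. Then $\mathsf r_0=s_j$ and $\mathsf r_N=s^\circ$. At $\eps=0$, the first identity gives $\mathsf p_m=\mathsf r_m$. If we take $y=\mathsf r_{N+1}$, the second gives $\mathsf q_{m-1}=\mathsf r_m$. Thus $\mathsf p_m-\mathsf q_{m-1}=0$ for every $m$.

Since $U_{N+1}^{-1}=\iota+(\mathsf A_j-\iota)/N+O(N^{-2})$, formula \eqref{eq:Psi} gives
\[
s^\circ-\mathsf r_{N+1}=e_j^\circ/N+O(N^{-2}),\qquad e_j^\circ=(\mathsf A_j-\iota)\bullet s^\circ .
\]
These elements sum to zero by \eqref{eq:reverse}. Lemma~\ref{lem:edge} now gives the formula for $G^\circ$.
\end{proof}

We next separate the slow directions from the fast ones. For $e\in\mathbb A^K$, write $\tau\Phi^\circ e$ for the array $(\tau_{j,m}\Phi^\circ_{j,m}e_j)$, and define $\tau e$ and $\tau Du$ likewise. Let
\[
\mathsf Y=\{u:\bar u_1=\dots=\bar u_K\},\qquad
\mathsf F=\{\tau\Phi^\circ e:\textstyle\sum_je_j=0\},\qquad
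\mathsf F_0=\{\tau e:\textstyle\sum_je_j=0\}.
\]

\begin{lemma}\label{lem:slow}
For small $\eta$, the projections $\Pi$ and $\Pi_0$ onto $\mathsf Y$ along $\mathsf F$ and $\mathsf F_0$ exist, and
\[
\|u-\Pi u\|+\|u-\Pi_0u\|\leq C\max_{i,j}|\bar u_i-\bar u_j|,\qquad\|\Pi-\Pi_0\|\leq C\eta .
\]
Let $\mathbf S=\mathrm{Id}-\gamma\Pi_0\tau D$, acting on $\mathsf Y$. There is a norm on $\mathsf Y$ such that $\|u\|\leq\|u\|_*\leq C\|u\|$ and $\|\mathbf Su\|_*\leq(1-\gamma/(2\Lambda))\|u\|_*$.
\end{lemma}

\begin{proof}
The map $e\mapsto(\bar\tau_je_j)_j$ is an isomorphism from $\{\sum_je_j=0\}$ onto the quotient of $\mathbb A^K$ by its diagonal. Its inverse sends $x$ to $(2w_j(x_j-\sum_iw_ix_i))_j$, and so is bounded. Since $\Phi^\circ=\mathrm{Id}+O(\eta)$, the corresponding map for $\mathsf F$ is an $O(\eta)$ perturbation. This proves the claims on the projections.

Equip arrays with the inner product $N^{-1}\sum_{j,m}\tau_{j,m}^{-1}\langle u_{j,m},u'_{j,m}\rangle_{\mathbb A}$, and call its norm $\|\cdot\|_2$. Then $\mathsf Y\perp\mathsf F_0$. Hence $\Pi_0\tau D$ is self-adjoint on $\mathsf Y$, with spectrum in $[\Lambda^{-1},2\Lambda]$. For $u^k=\mathbf S^ku$, it follows that $\|u^k\|_2\leq C(1-\gamma/\Lambda)^k\|u\|$. Writing $u^{k+1}=(\mathrm{Id}-\gamma\tau D)u^k+\gamma(\mathrm{Id}-\Pi_0)\tau Du^k$, we get
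\[
\|u^{k+1}\|\leq(1-\gamma/\Lambda)\|u^k\|+C\gamma\|u^k\|_2 .
\]
Thus $\|u^k\|\leq C(1+k\gamma)(1-\gamma/\Lambda)^k\|u\|$. We take $\|u\|_*=\sup_{k\geq0}(1-\gamma/(2\Lambda))^{-k}\|\mathbf S^ku\|$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:long}}

We choose a small $\delta>0$, and then $\eta$ much smaller than $\delta$. The constants below depend on neither. We show by induction that $\|z^k\|\leq\delta$. This holds for $k=1$ by \eqref{eq:first}. Assume it up to $k$.

For $\|z\|,\|z'\|\leq2\delta$, Lemma~\ref{lem:edge} gives $y_j=\iota+O(\delta)$, $\Phi=\mathrm{Id}+O(\delta)$, $G=O(\delta)$, and
\begin{equation}\label{eq:linear}
\begin{aligned}
y_j(z)-y_j(z')&=-D(\bar z_j-\bar z_j')+O(\delta\|z-z'\|),\\
G(z)-G(z')&=-D(z-z')+O(\delta\|z-z'\|).
\end{aligned}
\end{equation}

\paragraph{Step 1: one cycle.}
Write $z=z^k$, and use a superscript $+$ for values after the next cycle. That cycle starts at a leaf $j_0$ and visits $j_1,\dots,j_K$. With $y_j=y_j(z)$, set
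\[
e_{j_l}=y_{j_l}-y_{j_{l-1}}\quad(1\leq l\leq K),\qquad \Omega=\max_{i,j}|y_i-y_j|,\qquad\Omega'=\Omega+\delta/N .
\]
By induction over the $K$ updates, $\|z^+-z\|\leq C\eps\Omega'\leq\delta$. The mismatch seen by edge $j$ when it is updated is therefore $e_j+O(\eps\Omega')$. Lemma~\ref{lem:edge} gives
\begin{equation}\label{eq:cycle}
z^+=z+\eps\tau\Phi(z)e+\gamma\tau G(z)+O\big(\eps\Omega'(\Omega'+\eps)\big).
\end{equation}

\paragraph{Step 2: the outputs agree quickly.}
By \eqref{eq:linear} and \eqref{eq:cycle},
\[
y_j^+=y_j-\frac{\eps}{2w_j}De_j+O(\eps\delta\Omega+\gamma\delta).
\]
Let $\hat y=\sum_jw_jy_j$ and $\omega=y_{j_0}-\hat y$. The following cycle starts at $j_K$, so $\omega^+=y_{j_K}-\hat y+O(\eps\Omega')$. Define
\[
V=\sum_jw_j|y_j-\hat y|^2+\frac\eps2|\omega|_D^2 .
\]
Both $V$ and $\sum_j|e_j|_D^2$ are comparable to $\Omega^2$, since the cycle visits every leaf. Telescoping gives
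\[
2\sum_j\langle y_j-\hat y,De_j\rangle_{\mathbb A}=\sum_j|e_j|_D^2+|y_{j_K}-\hat y|_D^2-|\omega|_D^2 .
\]
Using also $\sum_jw_j|y_j^+-\hat y^+|^2\leq\sum_jw_j|y_j^+-\hat y|^2$ and $\eps\leq\delta$, we obtain
\[
V^+\leq V-\frac\eps2\sum_j|e_j|_D^2+C(\eps\delta\Omega^2+\gamma\delta\Omega+\gamma^2\delta^2).
\]
For small $\delta$, this implies $\sqrt{V^+}\leq(1-c\eps)\sqrt V+C\gamma\delta$. The same inequality holds for the earlier cycles. By \eqref{eq:first}, the values after $l$ cycles satisfy
\begin{equation}\label{eq:fast}
\Omega'_l\leq C(\eta e^{-c\eps l}+\delta/N),\qquad 1\leq l\leq k+1 .
\end{equation}

\paragraph{Step 3: the state moves slowly towards $z^\circ$.}
Let $u=z-z^\circ$ and $\kappa_k=\eps\eta e^{-c\eps k}+\gamma(\eps+1/N)$. By Lemma~\ref{lem:edge},
\[
\Phi(z)=\Phi^\circ+O(\|u\|+\eps),\qquad G(z)=G^\circ-Du+O(\delta\|u\|+\eps).
\]
By \eqref{eq:fast}, $\eps\Omega'(\|u\|+\Omega'+\eps)\leq C(\gamma\delta\|u\|+\kappa_k)$. Inserting these estimates and Lemma~\ref{lem:profile} in \eqref{eq:cycle} gives
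\begin{equation}\label{eq:u}
u^+=u-\gamma\tau Du+\eps\tau\Phi^\circ(e-e^\circ/N)+O(\gamma\delta\|u\|+\kappa_k).
\end{equation}
Since $\Pi$ vanishes on $\mathsf F$, there is a linear map $\Upsilon:\mathbb A\to\mathsf Y$, of norm at most $C$, such that $\Pi(\tau\Phi^\circ a)=\Upsilon\sum_ja_j$ for all $a\in\mathbb A^K$. Moreover,
\[
\sum_j(e_j-e_j^\circ/N)=y_{j_K}-y_{j_0}=\omega^+-\omega+O(\eps\Omega').
\]
Set $\xi=\Pi u-\eps\Upsilon\omega\in\mathsf Y$. Applying $\Pi$ to \eqref{eq:u} yields
\[
\xi^+=\xi-\gamma\Pi\tau Du+O(\gamma\delta\|u\|+\kappa_k).
\]

We now compare $u$ and $\xi$. For the actual value of $\eps$, we have $y_j(z^\circ)=s^\circ+O(\eps)$. By \eqref{eq:linear}, it follows that $|\bar u_i-\bar u_j|\leq C(\Omega+\eps+\delta\|u\|)$. For small $\delta$, Lemma~\ref{lem:slow} then gives
\begin{equation}\label{eq:compare}
\|u-\xi\|\leq C(\Omega+\eps+\delta\|u\|),\qquad\|u\|\leq2\|\xi\|+C(\Omega+\eps).
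\end{equation}
These bounds also hold after the cycle, since $\|z^+\|\leq2\delta$. As $\gamma(\Omega+\eps)\leq C\kappa_k$ and $\|\Pi-\Pi_0\|\leq C\delta$, we get $\xi^+=\mathbf S\xi+O(\gamma\delta\|\xi\|+\kappa_k)$. For small $\delta$, therefore,
\[
\|\xi^+\|_*\leq\big(1-\gamma/(4\Lambda)\big)\|\xi\|_*+C\kappa_k .
\]

\paragraph{Step 4: conclusion.}
We iterate this inequality from $\|\xi^1\|_*\leq C\eta$. Since $N\geq1/\eta$, the rate $\gamma/(4\Lambda)$ is at most half the rate $c\eps$ in $\kappa_k$. Summing the geometric series and using \eqref{eq:fast} and \eqref{eq:compare}, we obtain
\begin{equation}\label{eq:final}
\|z^{k+1}-z^\circ\|\leq C\big(\eta e^{-c\gamma(k+1)}+\eps+1/N\big).
\end{equation}
In particular $\|z^{k+1}\|\leq C\eta\leq\delta$, which closes the induction. The estimate \eqref{eq:final} for $z^1$ follows from \eqref{eq:first}. Finally, $|y_j(z^k)-s^\circ|\leq C(\|z^k-z^\circ\|+\eps)$. Near $\iota$, the $W_2$ distance between two Gaussians is at most $C$ times the distance between their representatives. This proves the theorem. \qed

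\subsection{Proofs of Theorem~\ref{thm:short} and Corollary~\ref{cor:threshold}}\label{app:short}

\begin{proof}[Proof of Theorem~\ref{thm:short}]
We know that $\|z^k\|\leq C\eta$ and that \eqref{eq:fast} holds for all cycles.

\medskip\noindent\textbf{Step 1: the exact solution.}
For small $a\in\mathbb A$, solve on $[0,\bar\tau_j]$ the equations
\begin{equation}\label{eq:ode}
g'=-\tfrac12\,g\bullet g,\quad g(\bar\tau_j)=a,\qquad\qquad
\mathsf p'=-g\bullet\mathsf p-\tfrac\eps2\,\mathsf p\bullet\mathsf p,\quad\mathsf p(0)=s_j,
\end{equation}
and put $Y_j(a)=\mathsf p(\bar\tau_j)$. Consider the system
\begin{equation}\label{eq:system}
Y_j(a_j)-s=0\quad(1\leq j\leq K),\qquad\qquad\sum_ja_j+\eps(K-1)s=0 .
\end{equation}
When all $s_j=\iota$ and $\eps=0$, it is solved by $(a,s)=(0,\iota)$. Its linearization there is $(\dot a,\dot s)\mapsto((-\bar\tau_jD\dot a_j-\dot s)_j,\sum_j\dot a_j)$, which is invertible. For small $\eta$, the implicit function theorem gives a solution $(a^\star,s^\star)$ that depends smoothly on the $s_j$ and $\eps$. Furthermore, every $(a,s)$ in a fixed neighborhood of $(0,\iota)$ is at distance from $(a^\star,s^\star)$ at most $C$ times its residual in \eqref{eq:system}. Let $(g_j^\star,\mathsf p_j^\star)$ solve \eqref{eq:ode} with $a=a_j^\star$.

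Suppose $\eps>0$, and set $f_{j,t}=\eps^{-1}g_j^\star(t/\eps)$. By \eqref{eq:ode}, $f_j=\nabla\phi_j$ for a quadratic $\phi_j$ with $\partial_t\phi_j=-Q(f_j)$. The diffusion with drift $f_j$ started from $\mu_j$ has marginals represented by $\mathsf p_j^\star(t/\eps)$. It ends at the law $\nu$ represented by $s^\star$. By the formulas of Girsanov and It\^o, its endpoints have density
\[
\mu_j(x_j)\,\Gamma_{T_j}(x_j-x_0)\exp\{\phi_{j,T_j}(x_0)-\phi_{j,0}(x_j)\}.
\]
Glue these $K$ laws, conditionally independently given $x_0$, and call the result $\pi$. The factor that depends on $x_0$ alone is $\nu^{1-K}\exp\sum_j\phi_{j,T_j}$. It is constant, by the last equation in \eqref{eq:system}. Thus $\log(\dd\pi/\dd\pi^0)$ is a sum of quadratic functions of the single leaves. For every $\pi'$ with the prescribed marginals, it follows that $\KL(\pi'|\pi^0)=\KL(\pi'|\pi)+\KL(\pi|\pi^0)$. Hence $\pi=\pi^\star$, and $s^\star$ represents $\pi_0^\star$. The exact drifts on edge $j$ are $f_{j,t}$ and $-f_{j,t}-\mathsf p_j^\star(t/\eps)$.

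Suppose $\eps=0$. Then \eqref{eq:ode} describes transport along straight lines at constant speed. The map $\iota-\bar\tau_ja_j^\star$ therefore sends $\nu$ to $\mu_j$, and its linear part is positive definite. By \eqref{eq:system}, $\sum_jw_j(\iota-\bar\tau_ja^\star_j)=\iota$. So $\nu$ has mean $\sum_jw_j\theta_j$ and its covariance solves \eqref{eq:bar}, that is, $\nu=\nu^{\mathrm W}$. Smooth dependence on $\eps$ gives $W_2(\pi_0^\star,\nu^{\mathrm W})\leq C\eps$.

\medskip\noindent\textbf{Step 2: two approximate invariants.}
Let $g_{j,m}=z_{j,m}/\tau_{j,m}=\eps f_{j,m}$. When the walk is at leaf $i$, define
\[
H_{j,m}=g_{j,m}-g_{j,N}-\frac1{2N}\sum_{l>m}\tau_{j,l}\,g_{j,l}\bullet g_{j,l},\qquad
J=\sum_jg_{j,N}+\eps\sum_{j\neq i}y_j .
\]
In this step, we set $\mathsf p_m=0$ and $y_j=0$ on the edge of a leaf that has not been visited. Both $H$ and $J$ then vanish initially.

Consider an iteration from $i$ to $j$, and let $\mathsf d_m=\mathsf p_m-\mathsf q_m$. Equations \eqref{eq:Psi}, \eqref{eq:p} and \eqref{eq:update} give
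\begin{align*}
g_{j,m}^+&=g_{j,m}+\eps\mathsf d_m+O(\gamma),\\
\mathsf d_{m-1}-\mathsf d_m&=\frac{\tau_{j,m}}N\Big(g_{j,m}\bullet\mathsf d_m+\frac\eps2\,\mathsf d_m\bullet\mathsf d_m\Big)+O(N^{-2}).
\end{align*}
These relations remain true when $\mathsf p_m=0$. Summing the second over the indices greater than $m$ gives $H^+_{j,m}-H_{j,m}=O(\gamma)$. Since $\mathsf d_N=y_j-y_i$, the first sum in $J$ changes by $\eps(y_j-y_i)+O(\gamma)$. The second term changes by exactly $\eps(y_i-y_j)$, because the omitted leaf is now $j$. After $k$ cycles, we thus have $\|H\|+|J|\leq Ck\gamma$.

\medskip\noindent\textbf{Step 3: conclusion.}
Let $k\geq1$, $a_j=g_{j,N}$ and $s=y_1$. Up to the term $H$, the sequence $g_{j,m}$ is the Euler scheme for the first equation in \eqref{eq:ode}, run backwards from $a_j$. By \eqref{eq:Psi}, the recursion \eqref{eq:p} is the Euler scheme for the second, with local errors $O(N^{-2})$. By the Gronwall lemma, both sequences are within $C(k\gamma+1/N)$ of the solution of \eqref{eq:ode} at the times $t_m/\eps$.

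By \eqref{eq:fast} and the bound on $J$, the residual of $(a,s)$ in \eqref{eq:system} is therefore at most $C\varrho_k$, where
\[
\varrho_k=e^{-c\eps k}+(1+k\eps)/N .
\]
Step 1 gives $|(a,s)-(a^\star,s^\star)|\leq C\varrho_k$. It follows that, on every edge,
\begin{equation}\label{eq:drifts}
\max_m\big\{|g_{j,m}-g_j^\star(t_m/\eps)|+|\mathsf p_m-\mathsf p_j^\star(t_m/\eps)|\big\}\leq C\min(1,\varrho_k).
\end{equation}
The case $m=N$ proves the theorem.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:threshold}]
Parts (a) and (b) follow from Theorems~\ref{thm:short} and~\ref{thm:long} and the triangle inequality. For (c), constants may depend on $\eps$, the marginals, $\mathsf I$ and $\mathsf B$. On a star, each cycle contains one update of each forward drift, so we index round trips by cycles. The drifts are $f^k_{j,m}=g_{j,m}/\eps$ and $b^k_{j,m}=-f^k_{j,m}-\mathsf p_m$. They are affine and bounded in $\mathbb A$, uniformly in $k$ and $N$. Theorem~\ref{thm:lower} thus gives the lower bound. For $k_0\leq k\leq k_0+L$ and $L\geq\log N$, we have $\varrho_k\leq CL/N$, and \eqref{eq:drifts} gives the upper bound.
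\end{proof}

\end{document}
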